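# ON CONE-SADDLE POINTS UNDER QUASI-SEMICONTINUITY AND BANACH SPACES NOT CONTAINING ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector function is quasi-lower (quasi-upper) semicontinuous if its lower (upper) order level sets are closed. We determine the Banach spaces $Z$ in which these conditions suffice for the cone-saddle point theorem. Bounded quasi-semicontinuous subconcavelike-subconvexlike functions on compact sets have weak cone-saddle points, for every closed convex cone $C\neq Z$ with nonempty interior, if and only if $Z$ contains no copy of $\ell_1$. For normal cones and concave-convex functions on compact convex sets, the same characterization holds without boundedness. Applications to vector equilibrium and minimization problems are given.

## 1. INTRODUCTION

Let $Z$ be a real Banach space. By an *ordering cone* we mean a closed convex cone $C\ne Z$ with $\operatorname{int}C\neq\emptyset$, and we write $z_1\le z_2$ if $z_2-z_1\in C$. Given nonempty sets $X,Y$ and $f:X\times Y\to Z$, the weak cone-saddle point problem is:

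(WSP) find $(x_0,y_0)$ such that $f(x,y_0)-f(x_0,y_0)\notin\operatorname{int}C$ and $f(x_0,y_0)-f(x_0,y)\notin \operatorname{int}C$, for all $x\in X$, $y\in Y$.

It is one of the main motivations for the weak vector equilibrium problem associated with $\varphi:A\times B\to Z$:

(WVEP) find $\bar a\in A$ such that $\varphi(\bar a,b)\notin-\operatorname{int}C$, for all $b\in B$.

For real functions, the Weierstrass theorem and Fan's minimax theorem [5] rest on the same topological assumption, namely that level sets are closed. For a vector function $F$, closedness of the sets $\{F\le z\}$ is called quasi-lower semicontinuity (see [3, 4]). It still guarantees minimal points on compact sets (cf. [2]). However, the cone-saddle point theorems for concave-convex and convexlike functions known to us assume more: continuity, $C$-semicontinuity, or semicontinuity of a linear scalarization (e.g., [1, 4, 12, 14]). Such notions are compared in [10].

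Capătă and Kassay [4, Theorem 4.3] solved (WSP) for $C$-semicontinuous subconcavelike-subconvexlike functions on compact sets. They also asked whether quasi-lower semicontinuity suffices for their scalarized minimization result, and answered in the negative by an unbounded example in $\mathbb R^2$ [4, Example 3.5]. In that example the scalarization fails, but the vector problem remains solvable. The example therefore does not decide whether the existence theorems themselves survive.

Our purpose is to settle this question for cone-saddle points. The main result (Theorem 4.5) states that each of the following properties holds if and only if $Z$ contains no isomorphic copy of $\ell_1$.

- For every ordering cone, (WSP) is solvable for every quasi-semicontinuous subconcavelike-subconvexlike function on compact sets which is bounded in each variable.
- For every normal ordering cone, (WSP) is solvable for every quasi-semicontinuous concave-convex function on compact convex sets.

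Boundedness cannot be removed from the first statement for any ordering cone other than a half-space (Theorem 4.7). Both conclusions fail for $C[0,1]$ with its usual order (Proposition 4.8).

The closest earlier ideas come from Banach space geometry. We use Bourgain's theorem on small combinations of slices (see [7]). Our scalarization theorem is a one-sided, order-theoretic counterpart of the results of Godefroy and Kalton [9] on the ball topology of spaces not containing $\ell_1$. The cone used for the converse is in the spirit of Godefroy's octahedral renormings [8].

In Section 2 we prove the scalarization theorem and deduce a sufficient condition for (WVEP). In Section 3 we show that, for bounded functions, the question raised in [4] characterizes reflexivity. Section 4 is devoted to cone-saddle points.

## 2. SUFFICIENT CONDITIONS FOR SCALARIZATION AND WEAK SOLUTIONS

Let $C$ be an ordering cone with dual cone $C^*$. Fix $e\in\operatorname{int}C$ and put
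$$S=\{\xi\in C^*\mid \xi(e)=1\}.$$
This set is nonempty, convex and weak\* compact, and its elements are strictly positive on $\operatorname{int}C$. Let $K$ be the weak\* closure of the set of extreme points of $S$, endowed with the weak\* topology.

We say that $D\subset S$ *determines* $C$ if $C=\{z\mid \xi(z)\ge0 \text{ for all }\xi\in D\}$. By the separation and Krein–Milman theorems, $K$ determines $C$.

"Bounded" means norm bounded. The cone $C$ is *normal* if $\{z\mid -e\le z\le e\}$ is bounded. All domains are assumed nonempty.

**Definition 2.1.** Let $T$ be a topological space. A function $F:T\to Z$ is *quasi-lower semicontinuous* (q-lsc) if $\{t\mid F(t)\le z\}$ is closed for each $z\in Z$. It is *quasi-upper semicontinuous* (q-usc) if $-F$ is q-lsc.

**Remark 2.2.** If $D$ determines $C$ and $\xi\circ F$ is lsc for all $\xi\in D$, then $F$ is q-lsc, because
$$\{F\le z\}=\bigcap_{\xi\in D}\{\xi\circ F\le\xi(z)\}.$$
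In particular, the $C$-lsc functions of [4, 14] are q-lsc.

The converse fails even for bounded functions. In the space $c$ of convergent sequences, define $F$ on $\{0\}\cup\{1/n\mid n\geq 1\}$ by $F(0)=0$ and $F(1/n)=-\mathbf 1_{\{n,n+1,\dots\}}$. Every coordinate of $F$ is continuous, but the composition of $F$ with the limit functional is not lsc.

**Definition 2.3.** We denote by $Q$ the set of all $\xi\in S$ such that $\xi\circ F$ is lsc for every topological space $T$ and every bounded q-lsc function $F:T\to Z$.

The set $Q$ is convex. It is norm closed, since uniform limits of lsc functions are lsc. To produce elements of $Q$ we need two lemmas.

**Lemma 2.4.** *Let $F:T\to Z$ be bounded and q-lsc, let $t_0\in T$ and $\varepsilon>0$, and let $U\subset K$ be nonempty and open. Then $t_0$ has a neighborhood $V$ such that for each $t\in V$ there exists $\eta\in U$ with $\eta(F(t)-F(t_0))>-\varepsilon$.*

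*Proof.* Choose $M>0$ such that $\eta(F(t)-F(t_0))\le M$ for all $\eta\in K$ and $t\in T$. Regarding vectors as functions on $K$, we first find $u\in Z$ with
$$\min_K u=-\varepsilon,\qquad u\ge M\ \text{ on } K\setminus U. \tag{1}$$

If $U=K$, take $u=-\varepsilon e$. Otherwise choose an extreme point $\eta_0$ of $S$ in $U$. If $\eta_0$ belonged to the weak\* closed convex hull of $K\setminus U$, it would be extreme there, and Milman's theorem would give $\eta_0\in K\setminus U$. Hence, by separation, there exists $v\in Z$ with
$$\gamma:=\min_{K\setminus U}v-\min_Kv>0 .$$
Then $u=\frac{M+\varepsilon}{\gamma}\big(v-(\min_Kv)e\big)-\varepsilon e$ satisfies (1).

Since $u\notin C$, the closed set $\{F\le F(t_0)+u\}$ does not contain $t_0$. Let $V$ be its complement. For $t\in V$ there exists $\eta\in K$ with
$$\eta(F(t)-F(t_0))>\eta(u)\ge-\varepsilon .$$
By (1) and the choice of $M$, we have $\eta\in U$. ∎

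The next lemma is a form of Bourgain's theorem (see [7]). We include a proof based on Rosenthal's theorem [13]: if $Z$ contains no copy of $\ell_1$, then every bounded sequence in $Z$ has a weakly Cauchy subsequence.

**Lemma 2.5.** *Suppose that $Z$ contains no copy of $\ell_1$. For each nonempty open $U\subset K$ and each $\varepsilon>0$ there exist nonempty open sets $U_1,\dots,U_k\subset U$ such that $\frac1k(U_1+\dots+U_k)$ has norm diameter at most $\varepsilon$.*

*Proof.* Suppose the contrary. Starting from $U_\emptyset=U$, we construct nonempty open sets $U_\sigma\subset U$, indexed by finite sequences of signs, and vectors $z_n$ with $\|z_n\|\le1$.

Assume that the sets $U_\sigma$ with $|\sigma|=n-1$ are given. Their average has diameter greater than $\varepsilon$. Thus there exist $\eta_\sigma^+,\eta_\sigma^-\in U_\sigma$ and $z_n$ in the unit ball such that
$$2^{1-n}\sum_{|\sigma|=n-1}(\eta_\sigma^+-\eta_\sigma^-)(z_n)>\varepsilon. \tag{2}$$
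Put $U_{(\sigma,\pm1)}=\{\eta\in U_\sigma\mid |(\eta-\eta_\sigma^\pm)(z_n)|<\varepsilon/8\}$.

Choose $\eta_\tau\in U_\tau$ for each $\tau$, and let $\mu_N=2^{-N}\sum_{|\tau|=N}\delta_{\eta_\tau}$. Let $1\le p<n\le N$. By (2),
$$2^{-N}\sum_{|\tau|=N}\tau_n\,\eta_\tau(z_n)\ge\frac\varepsilon2-\frac\varepsilon8 .$$
On the other hand, $\eta_\tau(z_p)$ is within $\varepsilon/8$ of a number depending only on $\tau_1,\dots,\tau_p$. Hence
$$\Big|2^{-N}\sum_{|\tau|=N}\tau_n\,\eta_\tau(z_p)\Big|\le\frac\varepsilon8 .$$
It follows that
$$\int_K|\eta(z_n-z_p)|\,d\mu_N(\eta)\ge\frac\varepsilon4 .$$
A weak\* cluster point of $(\mu_N)$ is a probability measure on $K$ satisfying this inequality for all $p<n$. By dominated convergence, $(z_n)$ has no weakly Cauchy subsequence. This contradicts Rosenthal's theorem. ∎

**Theorem 2.6.** *If $Z$ contains no copy of $\ell_1$, then, for every ordering cone, $Q$ is weak\* dense in $S$. In particular, $Q\neq\emptyset$.*

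*Proof.* Let $W\subset K$ be nonempty and open. We show that the norm closed convex hull $\overline{\operatorname{co}}\,W$ meets $Q$.

We construct sets $D_n$ of the form $\sum_i\lambda_iU_i$, where the sum is finite, the $U_i\subset K$ are nonempty and open, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Put $D_0=W$. To obtain $D_n$ from $D_{n-1}$, replace each $U_i$ by an average of open subsets of $U_i$ having diameter at most $1/n$, as in Lemma 2.5. Then
$$D_n\subset\operatorname{co}D_{n-1},\qquad \operatorname{diam}D_n\le 1/n .$$
The sets $\overline{\operatorname{co}}\,D_n$ therefore decrease to a single point $\xi\in\overline{\operatorname{co}}\,W\subset S$.

Let $F:T\to Z$ be q-lsc with $\|F\|\le R$, and let $t_0\in T$. Fix $n\geq1$ and write $D_n=\sum_i\lambda_iU_i$. Applying Lemma 2.4 to each $U_i$, we obtain a neighborhood $V$ of $t_0$ such that for each $t\in V$ there exist $\eta_i\in U_i$ with $\eta_i(F(t)-F(t_0))>-1/n$. The $\eta_i$ depend on $t$, but we always have $\|\xi-\sum_i\lambda_i\eta_i\|\le1/n$. Consequently,
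$$\xi(F(t)-F(t_0))\ge-\frac{1+2R}{n},\quad\text{for all }t\in V .$$
Since $n$ is arbitrary, $\xi\in Q$.

If the convex set $Q$ were not weak\* dense in $S$, there would exist $z\in Z$ and $\alpha\in\mathbb R$ with $\sup_Qz<\alpha<\max_Sz=\max_Kz$. Taking $W=\{\eta\in K\mid\eta(z)>\alpha\}$ gives a contradiction. ∎

Recall that $F$ is *$C$-convex* if $F(\lambda y_1+(1-\lambda)y_2)\le\lambda F(y_1)+(1-\lambda)F(y_2)$ for all $y_1,y_2$ and $\lambda\in[0,1]$, and *$C$-concave* if $-F$ is $C$-convex. For such functions, a variant of the usual Baire category argument removes the boundedness assumption.

**Proposition 2.7.** *Let $C$ be normal, let $Y$ be a compact convex subset of a Hausdorff topological vector space, and let $F:Y\to Z$ be $C$-convex and q-lsc. Then $\xi\circ F$ is lsc for each $\xi\in Q$.*

*Proof.* The Minkowski functional of the compact set $Y-Y$ is a norm on its span. It defines a metric $d$ on $Y$ whose topology is finer than the given one. This metric is complete: since the sets $\varepsilon(Y-Y)$ are closed, a $d$-Cauchy sequence $d$-converges to any of its cluster points in the given topology. In particular, each compact convex $Y'\subset Y$ contains all countable convex combinations of its points.

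We claim that if $F\le Me$ on such a set $Y'$, where $M\geq0$, then $F$ is bounded on $Y'$. Otherwise, by normality, there exist $y_n\in Y'$ with $F(y_n)\not\ge-4^ne$. Let $\bar y=\sum_{n\geq 1}2^{-n}y_n$. For each $n$ we have $\bar y=2^{-n}y_n+(1-2^{-n})r_n$ with $r_n\in Y'$. Hence
$$F(y_n)\ge2^n(F(\bar y)-Me)\ge-2^nM'e$$
for some constant $M'$. This is impossible for large $n$.

The closed sets $\{F\le ke\}$, $k\in\mathbb N$, cover $Y$. By Baire's theorem one of them contains a $d$-ball, and hence a set $Y_0=(1-t)y_0+tY$ with $y_0\in Y$ and $0<t<1$. Fix $y\in Y$. The function $F$ is bounded above on the compact convex set $Y'=\operatorname{co}(\{y\}\cup Y_0)$, so it is bounded there. Thus the restriction of the convex function $g=\xi\circ F$ to $Y'$ is lsc.

Let $y_\alpha\to y$ in $Y$. For $0<s<1$ put $\sigma=s(1-t)$, $\theta=st/(1-\sigma)\in(0,1)$, and
$$p=(1-\sigma)y+\sigma y_0,\qquad q_\alpha=(1-\sigma)y_\alpha+\sigma y_0 .$$
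The points
$$(1-\theta)p+\theta q_\alpha=(1-s)y+s\big((1-t)y_0+ty_\alpha\big)$$
belong to $Y'$ and converge to $p$. Therefore $g(p)\le(1-\theta)g(p)+\theta\liminf g(q_\alpha)$, which gives
$$g(p)\le\liminf g(q_\alpha)\le\sigma g(y_0)+(1-\sigma)\liminf g(y_\alpha).$$
As $s\to0$, the point $p$ tends to $y$ within $Y'$. We conclude that $g(y)\le\liminf g(y_\alpha)$. ∎

**Corollary 2.8.** *Suppose that $Z$ contains no copy of $\ell_1$. Let $A=B$ be a compact convex subset of a Hausdorff topological vector space, and let $\varphi:A\times A\to Z$ satisfy:*

(i) *$\varphi(\cdot,b)$ is bounded and q-usc for each $b\in A$;*

(ii) *$\varphi(a,\cdot)$ is $C$-convex and $\varphi(a,a)\in C$ for each $a\in A$.*

*Then (WVEP) has a solution.*

*Proof.* Take $\xi\in Q$. The function $\xi\circ\varphi$ is usc in its first variable, convex in its second variable and nonnegative on the diagonal. Under these conditions Ky Fan's inequality [6] provides $\bar a$ with $\xi(\varphi(\bar a,b))\ge0$ for all $b$. Hence $\varphi(\bar a,b)\notin-\operatorname{int}C$. ∎

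## 3. APPLICATIONS TO MINIMIZATION PROBLEMS

For $F:A\to Z$ and $\xi\in S$, consider the scalar equilibrium problem studied in [4]:

(EP)$_\xi$ find $\bar a\in A$ such that $\xi(F(b)-F(\bar a))\ge0$, for all $b\in A$.

Its solutions are weak minimizers of $F$. By [4, Proposition 3.3], it is solvable for every $\xi$ when $A$ is compact and $F$ is $C$-lsc. We determine when bounded q-lsc functions have the same property.

**Theorem 3.1.** *The space $Z$ is reflexive if and only if (EP)$_\xi$ has a solution for every ordering cone, every $\xi\in S$ and every bounded q-lsc function $F$ on a compact set $A$.*

*Proof.* A reflexive space contains no copy of $\ell_1$, and norm closed convex subsets of its dual are weak\* closed. Theorem 2.6 thus gives $Q=S$. Hence $\xi\circ F$ is lsc and attains its minimum.

Suppose that $Z$ is not reflexive. By a theorem of James [11], there exist bounded sequences $(v_n)$ in $Z$ and $(\eta_k)$ in $Z^*$ such that $\eta_k(v_n)=1$ for $k\le n$ and $\eta_k(v_n)=0$ for $k>n$. Put $\xi_k=\eta_1-\eta_{k+1}$. Then $\xi_k(v_n)$ equals $1$ for $n\le k$ and $0$ for $n>k$. The set
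$$C=\{z\mid\xi_k(z)\ge0\text{ for all }k\}$$
is an ordering cone with interior point $e=v_1$.

On $A=\{0\}\cup\{1/n\mid n\ge1\}$ define $F(0)=0$ and $F(1/n)=-(1-1/n)v_n$. Each $\xi_k\circ F$ is continuous, so the bounded function $F$ is q-lsc by Remark 2.2. A weak\* cluster point $\xi\in S$ of $(\xi_k)$ satisfies $\xi(v_n)=1$ for all $n$. Thus $\xi\circ F$ does not attain its infimum $-1$. ∎

## 4. APPLICATIONS TO CONE-SADDLE POINTS

A solution of (WSP) is called a *weak $C$-saddle point*. If $\xi\in S$, every ordinary saddle point of $\xi\circ f$ is a weak $C$-saddle point of $f$.

**Definition 4.1.** The function $f:X\times Y\to Z$ is said to be:

(i) *quasi-semicontinuous* if each $f(\cdot,y)$ is q-usc and each $f(x,\cdot)$ is q-lsc;

(ii) *separately bounded* if each $f(\cdot,y)$ and each $f(x,\cdot)$ is bounded;

(iii) *$C$-subconcavelike-subconvexlike* [4] if for all $x_1,x_2\in X$, $y_1,y_2\in Y$, $\lambda\in(0,1)$ and $\varepsilon>0$ there exist $x'\in X$ and $y'\in Y$ such that
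$$f(x',\cdot)\ge\lambda f(x_1,\cdot)+(1-\lambda)f(x_2,\cdot)-\varepsilon e,$$
$$f(\cdot,y')\le\lambda f(\cdot,y_1)+(1-\lambda)f(\cdot,y_2)+\varepsilon e .$$

By induction, (iii) extends to all finite convex combinations. The following lemma is the classical argument for Fan's theorem [5], with compactness and semicontinuity replaced by the consequence that is used.

**Lemma 4.2.** *Let $g:X\times Y\to\mathbb R$ be subconcavelike-subconvexlike, and suppose that:*

(i) *for each net $(y_\alpha)$ there exists $y$ with $g(x,y)\le\limsup g(x,y_\alpha)$ for all $x$;*

(ii) *for each net $(x_\alpha)$ there exists $x$ with $g(x,y)\ge\liminf g(x_\alpha,y)$ for all $y$.*

*Then $g$ has a saddle point. Conditions (i) and (ii) hold if $X,Y$ are compact and $g$ is usc in $x$ and lsc in $y$.*

*Proof.* By (i) and (ii), each $g(x,\cdot)$ is bounded below and each $g(\cdot,y)$ is bounded above. Hence $v=\sup_x\inf_yg$ is finite. Fix $x_1,\dots,x_k\in X$ and $\varepsilon>0$. The set
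$$G=\{w\in\mathbb R^k\mid \text{there exists } y \text{ with } g(x_j,y)<w_j\text{ for all }j\}$$
is open and, by subconvexlikeness, convex.

If $(v+\varepsilon,\dots,v+\varepsilon)\notin G$, separation gives $\lambda_j\geq0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_jg(x_j,\cdot)\ge v+\varepsilon$. Subconcavelikeness then yields $x$ with $g(x,\cdot)\ge v+\varepsilon/2$, which contradicts the definition of $v$.

Thus for each pair $\alpha=(\{x_1,\dots,x_k\},\varepsilon)$ there exists $y_\alpha$ with $g(x_j,y_\alpha)<v+\varepsilon$ for all $j$. Applying (i) to this net, we get $y_0$ with $g(\cdot,y_0)\le v$. Applying (ii) to a sequence with $\inf_yg(x_n,y)\to v$, we get $x_0$ with $g(x_0,\cdot)\ge v$. So $(x_0,y_0)$ is a saddle point.

For the last assertion, take cluster points of the nets. ∎

Our counterexamples come from a variant of Wald's game of choosing the larger integer [15]. One player chooses an even number, the other chooses an odd number, and the payoff depends only on their maximum.

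**Proposition 4.3.** *Suppose that there exist a bounded sequence $(z_k)_{k\ge1}$ in $Z$ and sets $D_+,D_-\subset S$, each determining $C$, such that:*

(i) *$-e\le z_k\le e$ and $(-1)^k(z_k-z_{k+1})\in\operatorname{int}C$ for all $k$;*

(ii) *$\xi(z_k)\to1$ for $\xi\in D_+$, and $\xi(z_k)\to-1$ for $\xi\in D_-$.*

*Then there exist compact convex sets $X,Y\subset\mathbb R^{\mathbb N}$ and a bounded quasi-semicontinuous function $f:X\times Y\to Z$, affine in each variable, which has no weak $C$-saddle point.*

*Proof.* Let $X$ be the set of probability vectors $x=(x_2,x_4,\dots)$, and let $Y$ be the set of probability vectors $y=(y_1,y_3,\dots)$. Omitting the first coordinate identifies each of them affinely with
$$\Big\{w\in[0,1]^{\mathbb N}\ \Big|\ \sum_i w_i\le1\Big\},$$
which is compact in the product topology. We use this topology. Thus $x_2=1-\sum_{n\ge4}x_n$ and $y_1=1-\sum_{m\geq3}y_m$ are usc, while all other coordinates are continuous. Define
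$$f(x,y)=\sum_{n\text{ even}}\ \sum_{m\text{ odd}}x_ny_m\,z_{\max(n,m)}. \tag{3}$$
This function is bounded and affine in each variable.

Fix $y\in Y$ and $\xi\in D_-$. The numbers $a_n=1+\sum_my_m\xi(z_{\max(n,m)})$ are nonnegative and tend to $0$. We have
$$\xi(f(x,y))=-1+a_2x_2+\sum_{n\ge4}a_nx_n ,$$
and the series converges uniformly on $X$. Hence $\xi\circ f(\cdot,y)$ is usc, and $f(\cdot,y)$ is q-usc by Remark 2.2.

Similarly, for $x\in X$ and $\xi\in D_+$, the numbers $b_m=1-\sum_nx_n\xi(z_{\max(n,m)})$ are nonnegative and tend to $0$. Thus
$$\xi(f(x,y))=1-b_1y_1-\sum_{m\ge3}b_my_m$$
is lsc in $y$, and $f(x,\cdot)$ is q-lsc.

Now let $(x,y)$ be arbitrary. Let $p$ and $q$ be the least indices with $x_p>0$ and $y_q>0$. They are different, since $p$ is even and $q$ is odd.

If $p<q$, obtain $x'$ from $x$ by moving the mass $x_p$ to $q+1$. This does not change the maximum in (3) when $m\ge q+2$. Therefore
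$$f(x',y)-f(x,y)=x_py_q(z_{q+1}-z_q)\in\operatorname{int}C. \tag{4}$$
If $q<p$, obtain $y'$ from $y$ by moving the mass $y_q$ to $p+1$. Then
$$f(x,y)-f(x,y')=x_py_q(z_p-z_{p+1})\in\operatorname{int}C. \tag{5}$$
In both cases $(x,y)$ is not a weak $C$-saddle point. ∎

**Proposition 4.4.** *If $Z$ contains a copy of $\ell_1$, then some normal ordering cone of $Z$ satisfies the assumptions of Proposition 4.3.*

*Proof.* Consider the following set, which is compact in the product topology:
$$P=\{(s_k)_{k\ge0}\mid s_0=1,\ |s_k|\le1\text{ and }(-1)^k(s_k-s_{k+1})\ge2^{-k}\text{ for all }k\ge1\}.$$
It contains every $s$ with $s_0=1$ and $|s_k-(-1)^k/2|\le1/4$ for $k\ge1$. Hence its linear span is $\ell_\infty$.

Let $P_+$ and $P_-$ consist of the elements of $P$ converging to $1$ and to $-1$, respectively. Both sets are dense in $P$. Indeed, let $s\in P$ and keep $s_0,\dots,s_N$, where $N\geq 1$.

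- If $N$ is even, continue with $-1$ at odd indices $k$ and $-1+2^{1-k}$ at even indices $k$. This gives an element of $P_-$.
- If $N$ is odd, continue with $1$ at even indices $k$ and $1-2^{1-k}$ at odd indices $k$. This gives an element of $P_+$.

Let $(z_k)_{k\ge0}\subset Z$ be equivalent to the unit vector basis of $\ell_1$, and put $e=z_0$. Define $\pi:Z^*\to\ell_\infty$ by $\pi(\xi)=(\xi(z_k))_{k\geq 0}$. By the Hahn–Banach theorem, $P$ is contained in the image of a closed ball of $Z^*$. So some weak\* compact set is mapped onto $P$. By Zorn's lemma and compactness, there exists a minimal weak\* compact set $L$ with $\pi(L)=P$.

The sets $L_\pm=L\cap\pi^{-1}(P_\pm)$ are weak\* dense in $L$. Indeed, the image of the closure of $L_\pm$ is compact and contains $P_\pm$. It therefore equals $P$, and minimality applies.

Let $H$ be the closed unit ball of $\ker\pi$, and define
$$C=\{z\mid\xi(z)\ge0\text{ for all }\xi\in L+H\},\qquad D_\pm=L_\pm+H .$$
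The set $L+H$ is bounded and its elements take the value $1$ at $e$. Thus $C$ is an ordering cone with $e\in\operatorname{int}C$. Each of $D_\pm$ is weak\* dense in $L+H$, and so determines $C$. The definition of $P$ gives
$$-e\le z_k\le e,\qquad(-1)^k(z_k-z_{k+1})\ge2^{-k}e\qquad(k\ge1),$$
which implies (i). Condition (ii) holds because $\pi(D_\pm)=P_\pm$.

Finally, $P$ spans $\ell_\infty$ and $H$ spans $\ker\pi$, so $L+H$ spans $Z^*$. Hence $\{z\mid-e\le z\le e\}$ is weakly bounded, and therefore bounded. Thus $C$ is normal. ∎

We can now prove the main result.

**Theorem 4.5.** *For a real Banach space $Z$ the following statements are equivalent:*

(a) *$Z$ contains no isomorphic copy of $\ell_1$;*

(b) *for every ordering cone $C$ there exists $\xi\in C^*\setminus\{0\}$ such that $\xi\circ F$ is lsc for every bounded q-lsc function $F$ with values in $Z$;*

(c) *for every ordering cone $C$ and all compact spaces $X,Y$, every separately bounded, quasi-semicontinuous and $C$-subconcavelike-subconvexlike function $f:X\times Y\to Z$ has a weak $C$-saddle point;*

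(d) *for every normal ordering cone $C$ and all compact convex subsets $X,Y$ of Hausdorff topological vector spaces, every quasi-semicontinuous function $f:X\times Y\to Z$ which is $C$-concave in $x$ and $C$-convex in $y$ has a weak $C$-saddle point.*

*Proof.* Theorem 2.6 shows that (a) implies (b).

Assume (b) and take $\xi\in Q$. In the situation of (c), the function $\xi\circ f$ is usc in $x$ and lsc in $y$ by the definition of $Q$. In the situation of (d), the same holds by Proposition 2.7, applied to $-f(\cdot,y)$ and $f(x,\cdot)$. In both cases $\xi\circ f$ is subconcavelike-subconvexlike. By Lemma 4.2 it has a saddle point, which is a weak $C$-saddle point of $f$. Thus (b) implies (c) and (d).

If (a) fails, Propositions 4.3 and 4.4 provide a function which contradicts both (c) and (d). ∎

**Remark 4.6.** Suppose that $Z$ is separable and contains no copy of $\ell_1$, and that $C\cap(-C)=\{0\}$. Then $S$ is weak\* metrizable, so by Theorem 2.6 some sequence $(\xi_n)_{n\geq1}\subset Q$ is weak\* dense in $S$. The functional $\sum_n2^{-n}\xi_n$ belongs to $Q$ and is strictly positive on $C\setminus\{0\}$. Using it in the proofs above, we obtain strong solutions in (c), (d) and Corollary 2.8. That is, $\operatorname{int}C$ may be replaced by $C\setminus\{0\}$ in (WSP) and (WVEP).

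The next result shows that boundedness is indispensable in (c), already for $Z=\mathbb R^2$ and $C=\mathbb R^2_+$.

**Theorem 4.7.** *Let $C$ be an ordering cone of a Banach space $Z$. Every quasi-semicontinuous $C$-subconcavelike-subconvexlike function on a product of compact Hausdorff spaces has a weak $C$-saddle point if and only if $C$ is a half-space.*

*Proof.* If $C=\{z\mid\xi(z)\ge0\}$, the level sets of $f$ are those of $\xi\circ f$, and Lemma 4.2 applies.

Otherwise $S$ contains two distinct elements $\xi_1,\xi_2$. They are linearly independent, so there exists $h\in Z$ with $\xi_1(h)>0>\xi_2(h)$. Scaling $h$, we may assume that $2e\pm h\in\operatorname{int}C$. The vectors $z_k=kh+(-1)^ke$ then satisfy $(-1)^k(z_k-z_{k+1})\in\operatorname{int}C$.

Let $X\subset\ell_1\times\mathbb R$ consist of the pairs $(x,r)$, where $x=(x_2,x_4,\dots)$ is a probability vector and $r\ge\sum_n nx_n$. Define $Y$ in the same way with odd indices. Both sets are convex. Put
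$$f((x,r),(y,s))=\sum_{n,m}x_ny_mz_{\max(n,m)}+\Big(r-\sum_nnx_n+s-\sum_mmy_m\Big)h .$$
This function is affine in each variable, so it is $C$-subconcavelike-subconvexlike. Perform the moves of Proposition 4.3, changing $r$ or $s$ so that the last parenthesis stays fixed. Then (4) and (5) still hold. Hence $f$ has no weak $C$-saddle point.

It remains to define the topologies. We can write
$$f((x,r),(y,s))=(r+s)h+\sum_{n,m}x_ny_m\big((-1)^{\max(n,m)}e-\min(n,m)h\big).$$
For fixed $(y,s)$, the coefficient of each $x_n$ has norm at most $\|e\|+s\|h\|$. Thus $f(\cdot,(y,s))$ is norm continuous and differs from $rh$ by a bounded function. Applying $\xi_2$, we see that $r$ is bounded on each level set $\{f(\cdot,(y,s))\ge z\}$.

The sets $\{(x,r)\in X\mid r\le R\}$ are norm compact, since they are closed and satisfy $\sum_{n\geq N}x_n\le R/N$. Hence $X$ is locally compact and the level sets above are compact. Using $\xi_1$, we obtain the same conclusions for $Y$ and the sets $\{f((x,r),\cdot)\le z\}$.

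Fix $a_0\in X$. Give $X$ a new topology, whose closed sets are the norm compact sets and the norm closed sets containing $a_0$. This topology is compact, because a family of closed sets either has a norm compact member or has $a_0$ as a common point. It is Hausdorff by local compactness of the norm topology. Treat $Y$ in the same way. All the level sets above remain closed, so $f$ is quasi-semicontinuous. ∎

In a space containing $\ell_1$ the answer depends on the cone. We consider two classical cases, with their usual orders.

**Proposition 4.8.**

(i) *Let $Z=C(T)$, where $T$ is a compact metric space. If $T$ has an isolated point, the conclusions of (c) and (d) hold for the usual cone. Otherwise both fail.*

(ii) *Let $Z=L_\infty(\mu)$, where $\mu$ is a probability measure. Then the conclusion of (c) holds for the usual cone.*

*Proof.* (i) Take $e=1$, so that $K$ is the set of evaluations, identified with $T$. If $t$ is isolated, Lemma 2.4 with $U=\{\delta_t\}$ gives $\delta_t\in Q$, and the proof of Theorem 4.5 applies.

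Otherwise $T$ has disjoint countable dense subsets $\{p_j\}$ and $\{q_j\}$. For odd $k$ choose a continuous $u_k:T\to[-1,1]$ equal to $1$ at $p_1,\dots,p_k$ and to $-1$ at $q_1,\dots,q_k$. For even $k$ put $u_k=\max(u_{k-1},u_{k+1})$. Let
$$z_k=(1-2^{-k})u_k+(-1)^k2^{-k}.$$
Then $|z_k|\le 1$. For even $k$ and $i=k\pm1$ we have
$$z_k-z_i=(u_k-u_i)+2^{-k}(1-u_k)+2^{-i}(1+u_i)\ge2^{-k},$$
since the three parentheses are nonnegative and have sum $2$. Proposition 4.3 applies with $D_+=\{\delta_{p_j}\}$ and $D_-=\{\delta_{q_j}\}$.

(ii) We verify condition (i) of Lemma 4.2 for $g=\int f\,d\mu$; condition (ii) is symmetric. Given a net $(y_\alpha)$, separate boundedness allows us to pass to a subnet along which $f(x,y_\alpha)$ converges weak\* to some $w(x)$, for every $x\in X$.

Fix $x_1,\dots,x_k$. By Mazur's theorem in $L_2(\mu)^k$, some sequence $(h_n)$ of convex combinations of the vectors $(f(x_j,y_\alpha))_j$ converges almost everywhere to $(w(x_j))_j$. By subconvexlikeness, the closed sets
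$$Y_N=\Big\{y\ \Big|\ f(x_j,y)\le\sup_{n\ge N}\big(h_{n,j}+\tfrac1n\big)\text{ for all }j\Big\}$$
are nonempty. They decrease, so they have a common point $y$. This point satisfies $f(x_j,y)\le w(x_j)$ for all $j$.

The closed sets $\{y\mid f(x,y)\le w(x)\}$, $x\in X$, therefore have the finite intersection property. A point $y$ of their intersection satisfies
$$g(x,y)\le\int w(x)\,d\mu\le\limsup g(x,y_\alpha),\quad\text{for all }x\in X .$$
By Lemma 4.2, $g$ has a saddle point, which is a weak $C$-saddle point of $f$. ∎

We do not have an intrinsic description of the individual cones, in a space containing $\ell_1$, for which the conclusion of (c) holds.
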